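\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\Opt}{\mathtt{OPT}}
\newcommand{\Alg}{\mathtt{ALG}}
\newcommand{\TG}{\textsc{Template-Greedy}\xspace}
\newcommand{\TGP}{\textsc{Template-Greedy++}\xspace}
\newcommand{\TB}{\textsc{Template-Barrier}\xspace}

\title{The Price of Knapsack Constraints in Fast Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a monotone submodular function can be maximized in nearly linear time subject to a $k$-system and $\ell$ knapsack constraints. Let $\rho=\frac12(k+\sqrt{k^2+4\ell})$. For fixed $k,\ell$ and polynomially bounded integer costs, we give a deterministic nearly linear time $(\rho+4+\epsilon)$-approximation. The best previous ratio was $k+1+\frac74\ell$. For $k\ge4$ and $\ell\le k^4-k^3$ our ratio is optimal up to an additive constant: every ratio below $\rho-3$ requires $\Omega(n^{3/2})$ oracle calls. We also determine what more time buys. For $\ell\le k^2$, the best ratio in time $\tilde O(n^t)$ is $k+\Theta(1+\ell/(tk))$. Finally, for a $k$-matchoid and up to $(k-1)^2/2$ knapsacks we obtain ratio $k+1+\epsilon$ in nearly linear time. This ratio was known for $\ell\le k$, in time $\tilde O(n^3r^2)$, where $r$ bounds the solution size. All our lower bounds are unconditional.
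\end{abstract}

\section{Introduction}

The greedy algorithm is the standard tool of submodular maximization because it is both fast and accurate. Under a $k$-system, a class of constraints that includes $k$-matchoids and intersections of $k$ matroids, it gives a $(k+1)$-approximation \cite{FNW}. With an arbitrarily small loss it runs in nearly linear time \cite{BV}. Knapsack constraints break this guarantee, and the known repairs give up either speed or accuracy. In this paper, we ask how much of that sacrifice is necessary.

A function $f:2^\cN\to\mathbb R_{\ge0}$ on a ground set of $n$ elements is \textbf{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is monotone if adding elements never lowers its value. Given such a function, a $k$-system $(\cN,\cI)$, and $\ell$ knapsacks with costs $c_i$ and capacities $C_i$, our problem is
\begin{equation}\label{eq:problem}
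\max\{f(S): S\in\cI,\ c_i(S)\le C_i\text{ for all }i\in[\ell]\}.
\end{equation}
In nearly linear time, Badanidiyuru and Vondr\'ak \cite{BV} obtained ratio $k+1+2\ell$, and Li, Feldman, Kazemi and Karbasi \cite{LFKK} obtained $k+1+\frac74\ell$, both up to a factor $1+\epsilon$. Badanidiyuru, Karbasi, Kazemi and Vondr\'ak \cite{BKKV} used a barrier function to remove the dependence on $\ell$ for $k$-matchoids when $\ell\le k$. They obtained ratio $2(k+1+\epsilon)$ in time $\tilde O(nr^2)$ and ratio $k+1+\epsilon$ in time $\tilde O(n^3r^2)$, where $r$ is the largest size of a feasible set. Two questions remain. Can one keep the speed of the greedy algorithm together with its ratio? And is $\ell\le k$ a real boundary, or only the limit of one method?

\paragraph{Contributions.}
The answers are governed by
\[
\rho(k,\ell)=\frac{k+\sqrt{k^2+4\ell}}2\le k+\min\{\ell/k,\sqrt\ell\},
\]
the positive root of $\rho(\rho-k)=\ell$. Costs are polynomially bounded integers, and $k,\ell,\epsilon$ are fixed unless we say otherwise.
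\begin{itemize}
\item \emph{The threshold for nearly linear time.} Our algorithm \TG has ratio $\rho(k,\ell)+4+\epsilon$ and runs in time $\tilde O(n)$ (Theorem~\ref{thm:main}). This improves on \cite{LFKK} for every $\ell\ge3$. For $k\ge4$ and $\ell\le k^4-k^3$, no algorithm with $o(n^{3/2})$ oracle calls has ratio below $\rho(k,\ell)-3$. With a larger additive constant, the same holds for any exponent below $2$ (Theorem~\ref{thm:sharp}).
\item \emph{The trade-off with running time.} For $\ell\le k^2$ and every integer $t\ge1$, the best ratio in time $\tilde O(n^t)$ is $k+\Theta(1+\ell/(tk))$ (Corollary~\ref{cor:tradeoff}). So on $k$-systems, ratio $k+O(1)$ is attainable with a bounded exponent if and only if $\ell=O(k)$. In that case nearly linear time suffices.
\item \emph{Matchoids.} For a $k$-matchoid and $\ell\le(k-1)^2/2$, our algorithm \TB has ratio $k+1+\epsilon$ and runs in time $\tilde O(n)$ (Theorem~\ref{thm:matchoid}). For $k\ge4$ this range contains the range $\ell\le k$ of \cite{BKKV}.
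\end{itemize}
The factors hidden in our running times are very large, at least doubly exponential in $\ell$, so the algorithms are not meant for practice. An exponential dependence on $\ell$ cannot be avoided for $k$-systems. Without it, every nearly linear algorithm has ratio $k+\Omega(\ell)$ already when $\ell=k$ (Theorem~\ref{thm:exp}). This explains the linear term in \cite{BV,LFKK}.

\paragraph{Paper Structure.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} introduces templates and presents three algorithms built on them. Section~\ref{sec:lower} proves the lower bounds.

\section{Related Work}\label{sec:related}

Fisher, Nemhauser and Wolsey \cite{FNW} analyzed the greedy algorithm under $k$ matroids, and their bound holds for all $k$-systems. Little more is possible at this generality. Feldman, Harshaw and Karbasi \cite{FHK} showed that, in the oracle model and without knapsacks, no polynomial time algorithm has ratio below $1/(1-e^{-1/k})>k+\frac12$.

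Access to the individual matroids allows better ratios. Without knapsacks, these are $k+\epsilon$ for $k\ge2$ \cite{LSV}, $0.819k+O(\sqrt k)$ \cite{FW}, and $k/2+o(k)$ \cite{ST}, all by local search in polynomial time. For linear objectives on a $k$-matchoid, Hajiaghayi and Mittal \cite{HM} obtained the optimal ratio $k/4+o(k)$, in linear time. We do not compete with these results in the coefficient of $k$. Our subject is what the knapsacks cost when time is limited.

With a fixed number of knapsacks, ratio $e/(e-1)+\epsilon$ is attainable \cite{KST}, and ratio $O(k)$ is attainable together with a $k$-matchoid \cite{CVZ}. These algorithms enumerate part of an optimal solution, so their exponent grows with $\ell$. For one knapsack, Ene and Nguyen \cite{EN} reach nearly linear time by guessing values rather than elements. For Problem~\eqref{eq:problem} in nearly quadratic time, \cite{LFKK} gives ratio $k+1.5556+\frac{13}9\ell+\epsilon$.

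The work closest to our templates is that of Doron-Arad, Kulik and Manurangsi \cite{DKM}. For a linear objective and knapsacks alone, they obtain an $O(\sqrt\ell)$-approximation by rounding costs, with a matching conditional lower bound. Our work adds the submodular objective, the interaction with a $k$-system, and the exact form of the threshold.

We use several other known ideas. Guessing a budget for each cost class is related to the reduction of \cite{GNR}. Ordering vertices by weight divided by degree is the greedy rule of \cite{STY}. Lemma~\ref{lem:list} is the usual greedy domination argument, applied to the majority tournaments studied in \cite{ABKKW}. Lemma~\ref{lem:rep} is the representative set construction of Huang and Ward \cite{HW}. The local search in Section~\ref{sec:matchoid} combines the idea of \cite{BKKV}, moving the knapsacks into a potential, with streaming swaps \cite{CGQ,HTW}. Our lower bounds hide one large independent set, as do those of \cite{BV,FHK}. They also use the standard encoding of an equation by two knapsacks, and symmetric polynomials as in key distribution \cite{Blom}.

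\section{Preliminaries and Notation}\label{sec:prelim}

We write $S+e$ for $S\cup\{e\}$, $f(e\mid S)$ for $f(S+e)-f(S)$, and $x^+$ for $\max\{x,0\}$. For numbers $x_e$ indexed by elements, $x(S)=\sum_{e\in S}x_e$. The vector of the $\ell$ costs of $S$ is $c(S)$, and vectors are compared coordinatewise.

\begin{definition}
Let $\cI\subseteq2^\cN$ be a nonempty family of \emph{independent} sets, closed under subsets. A \emph{base} of $Y\subseteq\cN$ is a maximal independent subset of $Y$. The pair $(\cN,\cI)$ is a \emph{$k$-system} if $|B|\le k|A|$ for every $Y$, every base $A$ of $Y$, and every independent $B\subseteq Y$.
\end{definition}

\begin{definition}
A \emph{$k$-matchoid} is given by matroids on subsets of $\cN$, with each element in at most $k$ of them. A set is independent if its trace on each matroid is independent.
\end{definition}

Every $k$-matchoid is a $k$-system. We access $f$ and $\cI$ by oracles, and a call takes unit time. In Section~\ref{sec:matchoid} each matroid has its own oracle, and each element lists its matroids. Costs and capacities are integers in $[0,W]$, and $\ell\ge1$. The notation $\tilde O$ hides a factor $\log^{O(\ell)}(nW)$ and a factor depending only on $k,\ell,\epsilon$. A randomized algorithm has ratio $\alpha$ if, with probability at least $2/3$, it returns a feasible set of value at least $\Opt/\alpha$.

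For the algorithms we may assume that $f(\varnothing)=0$, that $\Opt>0$, and that all singletons are feasible. The best singleton is within a factor $n$ of $\Opt$. So by trying $O(\log n)$ scalings of $f$ we may assume $\frac12\le\Opt\le1$. We add two \emph{dummy} elements that affect neither value, cost nor independence.

Fix an optimal set $O$ that contains the dummies, and order it arbitrarily. Let $w_o$ be the marginal value of $o$ with respect to its predecessors. Then $w(O)=\Opt$, and $w(T)\le f(T)$ for all $T\subseteq O$. Put
\[
w_o(S)=\min\{w_o,f(o\mid S)\}.
\]
This can only decrease as $S$ grows. For $T=\{o:w_o>f(o\mid S)\}$ we have $w(T)\le f(T)\le f(S)+\sum_{o\in T}f(o\mid S)$. Hence, for every $S$,
\begin{equation}\label{eq:drop}
\sum_{o\in O}\bigl(w_o-w_o(S)\bigr)\le f(S).
\end{equation}
Throughout, $\delta>0$ is small enough in terms of $k,\ell,\epsilon$, and $1/\delta$ is an integer.

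\section{Templates and Our Algorithms}\label{sec:alg}

We cannot afford to guess the valuable elements of $O$, but we can guess their approximate costs. Substitutes with the same approximate costs might overflow a knapsack. The next lemma shows that one forbidden pair per knapsack is enough to prevent this.

\begin{definition}
A \emph{template} consists of a set of \emph{slots}, a cap $\hat c(a)\in\mathbb R^\ell$ for each slot $a$, a reserve $\beta\in\mathbb R^\ell$, and a pair of slots $P_i$ for each $i\in[\ell]$. It \emph{fits} $H\subseteq O$ if the slots can be identified with the elements of $H$ so that
\begin{itemize}
\item[(T1)] $\hat c(a)\ge c(a)$ for all $a\in H$, and $\beta\ge c(O\setminus H)$;
\item[(T2)] $\sum_{a\in J}\hat c_i(a)+(1-\delta)\beta_i\le C_i$ whenever $J\subseteq H$ and $P_i\not\subseteq J$.
\end{itemize}
Two slots are \emph{partners} if they form some $P_i$.
\end{definition}

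\begin{lemma}\label{lem:template}
Without knowing $O$, one can list $O_{h,\ell,\delta}(\log^\ell(2W))$ templates such that every $H\subseteq O$ with $2\le|H|\le h$ is fitted by one of them.
\end{lemma}

\begin{proof}
Fix $i$. Let $a$ and $b$ be the costliest and the second costliest element of $H$ under $c_i$. Put $P_i=\{a,b\}$ and $\sigma=\max\{c_i(b),c_i(O\setminus H)\}$. If $\sigma>0$, let $\xi$ be the power of two in $(\delta\sigma/2h,\delta\sigma/h]$. Obtain $\beta_i$, and $\hat c_i(o)$ for $o\ne a$, by rounding $c_i(O\setminus H)$ and $c_i(o)$ up to multiples of $\xi$. If $\sigma=0$, these numbers are zero. The rounding adds at most $\delta\sigma$ in total, and $\delta\sigma\le c_i(b)+\delta c_i(O\setminus H)$. Define
\[
\hat c_i(a)=C_i-(1-\delta)\beta_i-\sum_{o\in H\setminus P_i}\hat c_i(o).
\]
Since $O$ is feasible, $\hat c_i(a)\ge c_i(a)+c_i(b)+\delta c_i(O\setminus H)-\delta\sigma\ge c_i(a)$. This proves (T1). If $b\notin J$, then (T2) holds by the definition of $\hat c_i(a)$. If $a\notin J$, its left side is at most $C_i-c_i(a)-\delta c_i(O\setminus H)+\delta\sigma\le C_i$.

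Coordinate $i$ is determined by $a$, $b$, $\xi$, and at most $h$ integers bounded by $2h/\delta+1$. There are $O(\log(2W))$ choices of $\xi$.
\end{proof}

\subsection{The \TG Algorithm}

The partner graph has at most $\ell$ edges. Suppose that $O$ consists of $\rho$ equally valuable slots, so that a typical slot has $2\ell/\rho$ partners. A substitute for this slot excludes at most $k$ elements of $O$ through the $k$-system, and it excludes partners through the knapsacks. If it is no costlier than the original in half of the relevant knapsacks, it excludes only $\ell/\rho$ partners. We can then add a second element unless $\rho\le k+\ell/\rho$, which is the equation defining $\rho(k,\ell)$.

The next lemma finds such a substitute without knowing the original. A \emph{majority rule} is a family $\cG\subseteq2^{[\ell]}$ that is closed under supersets and contains, for each $G\subseteq[\ell]$, either $G$ or its complement. Say that $u$ \emph{beats} $x$ if $\{i:c_i(u)\le c_i(x)\}\in\cG$.

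\begin{lemma}\label{lem:list}
Given $U\subseteq\cN$ and $\cG$, one can find in time $\tilde O(n)$ a list of $O(\ell+\log n)$ elements of $U$ such that every element of $U$ is beaten by a listed element.
\end{lemma}

\begin{proof}
Every element beats itself, so if $|U|\le8\ell$ we list all of $U$. Otherwise, for each $i$, sort $U$ by $c_i$ and cut it into $8\ell$ consecutive blocks of size at most $|U|/4\ell$. At least $\frac34|U|^2$ ordered pairs share no block. For such a pair, the block numbers alone certify that one of the two elements beats the other. So some vector of block numbers has the property that each element with this vector beats at least $\frac38|U|$ elements. Test one element for each of the at most $(8\ell)^\ell$ vectors. List the best one, delete the elements it beats, and repeat.
\end{proof}

Elements of small value are handled in bulk. A \emph{class} is a vector $\tau\in\{\delta,2\delta,\dots,1/\delta\}^\ell$, which describes cost per unit of value. The \emph{size} of $e$ in class $\tau$ is
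\[
z_\tau(e)=\max_i\frac{c_i(e)}{\tau_i\beta_i},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. There are $\delta^{-2\ell}$ classes. Put $\eta=\delta^{2\ell+1}$ and $h=1/\eta+2$.

The \emph{levels} are $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, down to the first one below $\delta/((k+\ell)(n+h))$. The \emph{upper} levels are those down to the first one below $\delta/((k+\ell)h)$. An \emph{advice} specifies the following.
\begin{itemize}
\item For each class $\tau$, a budget $B_\tau\in\{0,\eta,2\eta,\dots,1\}$.
\item For each slot $a$, an upper level $\theta_a$ or the word ``never'', a threshold $\mu_a\in\{0,\delta/h,2\delta/h,\dots,1\}$, a majority rule $\cG_a$, and a list position $j_a$. If $a$ has no partner, then $j_a=1$.
\end{itemize}
Algorithm~\ref{alg:main} tries every advice. It abandons a run that asks for a missing list entry.

\begin{algorithm}[htb]
\caption{\TG}\label{alg:main}
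\begin{algorithmic}[1]
\STATE Record all singletons.
\FOR{each scaling of $f$, each template from Lemma~\ref{lem:template}, and each advice}
\STATE $S\gets\varnothing$, and $L_\tau\gets0$ for every class $\tau$.
\FOR{each level $\theta$, in decreasing order}
\FOR{each class $\tau$ and each $e\notin S$}
\IF{$S+e\in\cI$, $f(e\mid S)\ge k\theta$, and $z_\tau(e)\le\min\{\eta,\,2f(e\mid S),\,B_\tau-L_\tau\}$}
\STATE $S\gets S+e$ and $L_\tau\gets L_\tau+z_\tau(e)$.\label{line:light}
\ENDIF
\ENDFOR
\FOR{each slot $a$ with $\theta_a=\theta$, in a fixed order}
\STATE $U\gets\{e\notin S:S+e\in\cI,\ c(e)\le\hat c(a),\ f(e\mid S)\ge\mu_a\}$.
\STATE Let $u$ be entry $j_a$ of the list of Lemma~\ref{lem:list} for $U$ and $\cG_a$.
\STATE \emph{Fill} $a$ by setting $S\gets S+u$. Record $\{u,e\}$ for every $e\in\cN$.\label{line:fill}
\ENDFOR
\ENDFOR
\STATE Record $S$.
\ENDFOR
\RETURN the most valuable feasible set that was recorded.
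\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
\TG is a deterministic $(\rho(k,\ell)+4+\epsilon)$-approximation for Problem~\eqref{eq:problem}. It runs in time $O_{k,\ell,\epsilon}(n\log^{O(\ell)}(nW))$.
\end{theorem}

\begin{proof}
At most $2\ell$ slots have a partner, so there are $O_{k,\ell,\epsilon}(\log^{2\ell}n)$ choices of advice. Each run takes time $\tilde O(n)$. This gives the running time.

Let $\Alg$ be the value returned, and put $\Lambda=(1+\delta)(\Alg+\delta)$. We describe one run, and we use $O$ and $\Lambda$ to choose its advice. Let $H$ consist of the dummies and the elements with $w_o>\eta$. Take the correct scaling and a template that fits $H$.

\paragraph{The advice for classes.}
Call $o\in O\setminus H$ \emph{light} if $w_o>0$. Its class is the smallest $\tau$ with $z_\tau(o)\le w_o$, if there is one. Let $O_\tau$ be the set of light elements of class $\tau$. A light element with no class has $w_o<\delta c_i(o)/\beta_i$ for some $i$. Such elements therefore have total weight at most $\ell\delta$.

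By minimality, $\tau_iw_o\le c_i(o)/\beta_i+\delta w_o$ for $o\in O_\tau$. Thus $\sum_\tau\tau_iw(O_\tau)\le1+\delta$. Let $B_\tau$ be $(1-2\delta)w(O_\tau)$, rounded down to a multiple of $\eta$. The elements added in Line~\ref{line:light} then have $c_i$-cost at most
\begin{equation}\label{eq:reserve}
\beta_i\sum_\tau\tau_iB_\tau\le(1-\delta)\beta_i.
\end{equation}

\paragraph{The advice for slots.}
For $P_i=\{a,b\}$ and $o\in O$, define
\[
\lambda_i(S)=\min\Bigl\{1,\frac{\Lambda}{w_a(S)+w_b(S)}\Bigr\},\qquad
D_o(S)=k+\sum_{i:\,o\in P_i}\lambda_i(S),\qquad
v_o(S)=\frac{w_o(S)}{D_o(S)}.
\]
Singletons are recorded, so $w_o\le\Lambda$ and $\lambda_i(S)\in[\frac12,1]$. As $S$ grows, $D_o(S)$ can only increase and $v_o(S)$ can only decrease.

A slot is \emph{open} if neither it nor any of its partners has been filled. At each upper level $\theta$ we go through the slots in the fixed order. We fill $a$ exactly when it is open, $S+a\in\cI$, and $v_a(S)\ge\theta$. In that case let $\mu_a$ be $w_a(S)$ rounded down to a multiple of $\delta/h$, so that $a\in U$. Give knapsack $i$ weight $1-\lambda_i(S)$ if $a\in P_i$, and weight $0$ otherwise. Let $\cG_a$ consist of the sets with at least half of the total weight. Choose $j_a$ so that $u$ beats $a$. If $a$ has no partner, every $u$ does.

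Among the knapsacks with $a\in P_i$, call $i$ \emph{good} if $c_i(u)\le c_i(a)$ and \emph{bad} otherwise. With $S$ denoting the solution just before $u$ is added, our choices give
\begin{equation}\label{eq:fill}
\theta D_a(S)\le w_a(S)\le f(u\mid S)+\delta/h,
\qquad
\sum_{i\text{ bad}}(1-\lambda_i(S))\le\sum_{i\text{ good}}(1-\lambda_i(S)).
\end{equation}
Let $S_\theta$ be the solution at the end of level $\theta$, and let $\bar S$ be the final solution. No two partners are filled. So $\bar S$ is feasible by (T2) and \eqref{eq:reserve}, and $f(\bar S)\le\Alg$.

\paragraph{The remaining value of $O$.}
Put
\[
y_o=(2w_o(\bar S)-w_o)^+\le w_o(\bar S),\qquad \bar v_o=y_o/D_o(\bar S).
\]
Then $\bar v_o\le v_o(S)$ throughout the run. A class is \emph{full} if $L_\tau>B_\tau-\eta$ at the end. Obtain $O'$ from $O$ by removing
\begin{itemize}
\item[(i)] elements with $y_o=0$, and light elements with no class;
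\item[(ii)] light elements with $\bar v_o$ below the last level, and slots with $\bar v_o$ below the last upper level;
\item[(iii)] elements of full classes, and filled slots.
\end{itemize}

\begin{lemma}\label{lem:aside}
$w(O)\le y(O')+4f(\bar S)+(\ell+7)\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:drop}, $w(O)\le y(O)+2f(\bar S)$. The elements in (i) have total $y$-weight at most $\ell\delta$. Those in (ii) have at most $2\delta$, because $D_o\le k+\ell$.

Write $f(\bar S)=F_1+F_2$, where $F_1$ is the value gained in Line~\ref{line:light} and $F_2$ is the value gained in Line~\ref{line:fill}. A full class has $(1-2\delta)w(O_\tau)\le L_\tau+2\eta$, and $\sum_\tau L_\tau\le2F_1$. So the full classes have total weight at most $2F_1+4\delta$. By \eqref{eq:fill}, the filled slots have total $y$-weight at most $F_2+\delta$.
\end{proof}

\begin{lemma}\label{lem:charge}
$\sum_{o\in O'}\bar v_o\le\Lambda$.
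\end{lemma}

\begin{proof}
Note that $O'\cap\bar S=\varnothing$. For $o\in O'$, let $\theta(o)$ be the largest level that is at most $\bar v_o$. For $s\in\bar S$, let $\theta(s)$ be the level at which $s$ was added. Call $o\in O'$ \emph{blocked} if $S_{\theta(o)}+o\notin\cI$.

Fix a level $\theta$, and let $B$ be the set of blocked elements with $\theta(o)\ge\theta$. Then $S_\theta$ is a base of $S_\theta\cup B$, so $|B|\le k|S_\theta|$. Integrating over $\theta$ gives
\begin{equation}\label{eq:blocked}
\sum_{o\text{ blocked}}\bar v_o\le(1+\delta)k\sum_{s\in\bar S}\theta(s).
\end{equation}

Every light $o\in O'$ is blocked. Indeed, let $\tau$ be its class, which is not full. Since $y_o>0$, at all times $z_\tau(o)\le w_o\le\min\{\eta,2f(o\mid S),B_\tau-L_\tau\}$. Also $f(o\mid S)\ge y_o\ge k\theta(o)$. If $o$ were not blocked, it would have been added.

Now let $b\in O'$ be a slot that is not blocked. It was not filled at level $\theta(b)$, so it was no longer open at its turn. Let $a$ be the first of its partners to be filled. Say this happened at level $\theta\ge\theta(b)$, by adding $u$ to $S$. We charge $b$ to $a$. Since $b$ is not blocked, $S+u+b\in\cI$. Moreover $v_b(S)\le(1+\delta)\theta$. This is trivial if $\theta=1$, and otherwise its failure would have caused $b$ to be filled at the previous level.

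If some $i$ with $P_i=\{a,b\}$ is bad, assign $b$ to this $i$ and use the bound $\bar v_b\le(1+\delta)\theta$. Otherwise assign $b$ to any $i$ with $P_i=\{a,b\}$. In this case $\{u,b\}$ is feasible. It respects the knapsacks with pair $\{a,b\}$ because they are good, and it respects all the others by (T2). This pair was recorded, so by \eqref{eq:fill},
\[
w_b(\bar S)\le f(b\mid\{u\})\le\Alg-f(\{u\})\le\Lambda-w_a(S).
\]
It follows that $w_b(\bar S)\le\lambda_iw_b(S)$, where $\lambda_i=\lambda_i(S)$. This is trivial if $\lambda_i=1$, and otherwise it follows by substituting $\Lambda=\lambda_i(w_a(S)+w_b(S))$. Hence $y_b\le(2\lambda_i-1)w_b(S)$, and so $\bar v_b\le(2\lambda_i-1)(1+\delta)\theta$.

Distinct slots charged to $a$ are assigned to distinct knapsacks. Their total $\bar v$-weight is therefore at most $(1+\delta)\theta$ times
\[
\sum_{i\text{ bad}}1+\sum_{i\text{ good}}(2\lambda_i-1)\le\sum_{i:\,a\in P_i}\lambda_i=D_a(S)-k,
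\]
where the inequality is the second part of \eqref{eq:fill}. Add these charges to \eqref{eq:blocked}. An element added in Line~\ref{line:light} pays $(1+\delta)k\theta$, and an element that fills $a$ pays $(1+\delta)\theta D_a(S)$. By the test in the algorithm and by \eqref{eq:fill}, the total is at most $(1+\delta)(f(\bar S)+\delta)\le\Lambda$.
\end{proof}

We can now finish the proof of the theorem. Put $R=y(O')$. By the definition of $\lambda_i$,
\begin{equation}\label{eq:degree}
\sum_{o\in O'}y_oD_o(\bar S)\le kR+\sum_{i=1}^\ell\lambda_i(\bar S)\sum_{o\in P_i}w_o(\bar S)\le kR+\ell\Lambda.
\end{equation}
The Cauchy--Schwarz inequality and Lemma~\ref{lem:charge} give $R^2\le\Lambda(kR+\ell\Lambda)$, that is, $R\le\rho(k,\ell)\Lambda$. By Lemma~\ref{lem:aside},
\[
\Opt\le\rho(k,\ell)(1+\delta)(\Alg+\delta)+4\Alg+(\ell+7)\delta.
\]
Since $\Opt\ge\frac12$, the theorem follows for small enough $\delta$.
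\end{proof}

\subsection{The \TGP Algorithm}

Given an integer $t\ge1$, \TGP runs Algorithm~\ref{alg:main} and also records all sets of at most $t$ elements.

\begin{theorem}\label{thm:plus}
\TGP is a $(\rho(k,2\ell/t)+5+\epsilon)$-approximation for Problem~\eqref{eq:problem}. For fixed $t$ it runs in time $\tilde O(n^t)$.
\end{theorem}

\begin{proof}
The $t$ largest weights $w_o$ sum to at most $\Alg$. Reset them to zero. Now $w(O)\ge\Opt-\Alg$, every weight is at most $\Lambda/t$, and \eqref{eq:drop} still holds. Repeat the proof of Theorem~\ref{thm:main} with these weights. The right side of \eqref{eq:degree} can be replaced by $kR+2\ell\Lambda/t$, so $R\le\rho(k,2\ell/t)\Lambda$.
\end{proof}

\subsection{The Improvement for $k$-matchoids}\label{sec:matchoid}

For a matchoid we can remove both the term $\ell/k$ and the extra additive constant. Our algorithm \TB has two stages. The first fills slots so that no open slot becomes blocked. The second spends the reserve by a local search that has the knapsacks in its potential.

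\begin{theorem}\label{thm:matchoid}
For a $k$-matchoid and $1\le\ell\le(k-1)^2/2$ knapsacks, \TB is a deterministic $(k+1+\epsilon)$-approximation and runs in time $\tilde O(n)$.
\end{theorem}

\begin{proof}
We may assume that every element lies in some matroid, by adding a free matroid on the other elements.

\begin{lemma}[Huang and Ward \cite{HW}]\label{lem:rep}
Given $U\subseteq\cN$ and $h$, one can find a list of $O_{k,h}(1)$ elements of $U$, in time $O_{k,h}(n)$, with the following property. If $|Y|\le h$ and $Y+a\in\cI$ for some $a\in U\setminus Y$, then $Y+u\in\cI$ for some listed $u\notin Y$.
\end{lemma}

\begin{proof}
Keep a set $Z_M$ for each matroid $M$, initially empty. List any $u\in U$ that is not spanned by $Z_M$ in any of its matroids $M$, and stop if there is none. Then branch over these at most $k$ matroids, adding $u$ to $Z_M$. Continue to depth $kh+1$.

If the listed $u$ fails for $Y$, then $Y$ spans it in some $M$, and we follow that branch. Along this path each $Z_M$ is independent and spanned by $Y$. So $a$ remains a candidate, and $\sum_M|Z_M|\le kh$. Hence some listed element does not fail.
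\end{proof}

Put $\kappa=\delta^3/(800\ell)$, $\eta_0=\kappa/(k+1)$, and $\eta_{j+1}=\delta\eta_j/k$. For some $j\le1/\delta$, the elements with $\eta_{j+1}<w_o\le\eta_j$ have total weight at most $\delta$. We guess $j$. Let $H$ consist of the dummies and the elements with $w_o>\eta_j$, put $h=1/\eta_j+2$, and guess a template that fits $H$. The algorithm tries all guesses, cuts each run off at the time bound, and returns the best feasible result.

\begin{lemma}\label{lem:heavy}
In time $O_{k,\ell,\epsilon}(n)$ one can list $O_{k,\ell,\epsilon}(1)$ sets, one of which is an independent set $S_H$ with the following properties. It fills slots within their caps, it fills no two partners, and $\sum_{o\in H}w_o(S_H)\le k(f(S_H)+\delta)$.
\end{lemma}

\begin{proof}
We keep the union of the current solution $S$ and the open slots disjoint and independent. To fill an open slot $a$, guess $w_a(S)$ to within $\delta/h$ and form $U$ as in Algorithm~\ref{alg:main}. Let $Y$ consist of $S$ and the other open slots, and guess a suitable entry in the list of Lemma~\ref{lem:rep}. This preserves the invariant and gains at least $w_a(S)-\delta/h$. We also guess the sequence of slots to fill.

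Let $w_{\max}$ be the largest weight in $H$. If $w(H)\le kw_{\max}$, it suffices to fill the heaviest slot. Otherwise let $d_a$ be the number of partners of $a$, and repeatedly fill the open slot that maximizes $w_a(S)/(1+d_a)$. Put $R=\sum_{o\in H}w_o(S_H)$ and $F=f(S_H)+\delta$. Filling $a$ closes at most $1+d_a$ slots, so $\sum_{o\in H}w_o(S_H)/(1+d_o)\le F$. By Cauchy--Schwarz, $R^2\le F(R+2\ell w_{\max})$.

Suppose that $R>kF$. By \eqref{eq:drop}, $R\ge w(H)-F>kw_{\max}-R/k$. So $w_{\max}<R(k+1)/k^2$, and
\[
\frac RF\le1+\frac{2\ell(k+1)}{k^2}\le1+\frac{(k-1)(k^2-1)}{k^2}<k,
\]
a contradiction.
\end{proof}

Contract $S_H$ in every matroid, and put $g(X)=f(S_H\cup X)-f(S_H)$. Among the elements of $O\setminus H$ with $w_o\le\eta_{j+1}$, all but at most $kh$ form an independent set $Q$ of the contracted matchoid. Thus $w(O\setminus(H\cup Q))\le3\delta$. Divide each $c_i$ by $\beta_i$. If $\beta_i=0$, instead delete the elements with positive $c_i$-cost. Now $c_i(Q)\le1$. By (T2), $S_H\cup X$ is feasible whenever $X$ is independent and all its costs are at most $0.7$. In that case $g(X)\le1$.

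\paragraph{The local search.}
Start with $X=\varnothing$. Each $x\in X$ stores its marginal value $\nu_x$ from just before its latest insertion. Ordering $X$ by insertion time shows that $\nu(X)\le g(X)$. The potential is
\[
\Phi(X)=\nu(X)-100\sum_i\bigl((c_i(X)-\tfrac12)^+\bigr)^2.
\]
We work in passes. A pass freezes the prices $\pi_i=200(c_i(X)-\frac12)^+$ and uses the values $q_x=(1+\delta)\nu_x-\pi\cdot c(x)$. It first drops, one at a time, the elements with $q_x<0$.

The pass then scans the elements $e$ that are outside $X$ after these drops. Let $\nu_e=g(e\mid X)$. Skip $e$ if it is a loop in some matroid or if $\max_ic_i(e)>\min\{\nu_e,\eta_0\}/\delta$. Otherwise, in each matroid where $e$ closes a circuit, mark the element of $X$ on that circuit with the least $q_x$. Binary search finds it with $O(\log n)$ oracle calls. Replace the marked elements by $e$ if
\[
(1-\delta)\nu_e-\pi\cdot c(e)\ge\sum_{x\text{ marked}}q_x.
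\]
As soon as the elements inserted or removed in the pass have total $\nu$-weight at least $\kappa$, interrupt it and start a new one. If a pass ends without interruption, return $S_H\cup X_0$, where $X_0$ is the set with which that pass began.

\paragraph{Feasibility and running time.}
Within a pass, each $c_i(X)$ changes by at most $(\kappa+(k+1)\eta_0)/\delta=2\kappa/\delta\le0.1$. Every move raises $\nu(X)-\pi\cdot c(X)$ by at least $\delta$ times the weight moved. So an interrupted pass raises $\Phi$ by at least
\[
\delta\kappa-100\ell(2\kappa/\delta)^2=\delta\kappa/2.
\]
By induction, each pass starts with $\Phi\ge0$ and $\nu(X)\le1$. This forces $c_i(X)\le0.6$ and $\pi_i\le20$ at the start, and $c_i(X)\le0.7$ throughout the pass. Hence the output is feasible, and at most $2/(\delta\kappa)$ passes are interrupted.

\paragraph{The value.}
In the last pass, let $X^+$ consist of all elements that are in $X$ at some time after the drops. Then $q_x\ge0$ on $X^+$, and
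\[
\max\{\nu(X^+),g(X^+)\}\le g(X_0)+\kappa,\qquad c_i(X^+)\ge c_i(X_0)-\kappa/\delta.
\]
Put $m_o=w_o(S_H\cup X^+)$. The elements of $Q$ with $m_o<\delta\max_ic_i(o)$ have total $m$-weight at most $\ell\delta$. Any other $o\in Q$ with $m_o>0$ was scanned, was not skipped, and was rejected. So $(1-\delta)m_o-\pi\cdot c(o)$ is at most the $q$-weight of the elements that it marked.

Fix a matroid and a number $z>0$. Consider the elements of $Q$ that marked, in this matroid, some $x$ with $q_x\ge z$. They are independent, and they are spanned by the elements of $X^+$ in this matroid that have $q_x\ge z$. So they are no more numerous than the latter. Integrating over $z$ and summing over the matroids gives
\[
(1-\delta)m(Q)\le\ell\delta+\pi\cdot c(Q)+kq(X^+)
=\ell\delta+k(1+\delta)\nu(X^+)+\pi\cdot\bigl(c(Q)-kc(X^+)\bigr).
\]
If $\pi_i>0$, then $kc_i(X_0)\ge1\ge c_i(Q)$. So the last term is at most $20k\ell\kappa/\delta\le k\delta$, and $m(Q)\le kg(X_0)+O((k+\ell)\delta)$. Together with \eqref{eq:drop} and Lemma~\ref{lem:heavy}, this gives
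\[
\Opt\le f(S_H\cup X^+)+m(H)+m(Q)+3\delta\le(k+1)f(S_H\cup X_0)+O((k+\ell)\delta).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $f(S)=|S|$. The algorithm knows all costs and may use unlimited computation. We count only its calls to the independence oracle, which it may also make on sets that violate the knapsacks.

Each instance has a ground set divided into $m$ \emph{parts}. Certain pairs of elements \emph{clash}, and every clashing pair violates a knapsack. A hidden random set $O$ has one element in each part and respects all knapsacks. Only the $k$-system depends on $O$. If a construction uses fewer than $\ell$ knapsacks, we add knapsacks with zero costs.

We use the following \emph{equality test}. Suppose that the elements of two parts carry numbers $x$ and $y$ in $\{0,\dots,q-1\}$. Create two knapsacks of capacity $q$. Give the elements of the first part costs $(x,q-x)$, those of the second part costs $(q-y,y)$, and all other elements costs zero. A pair with one element from each of the two parts respects both knapsacks exactly when $x=y$.

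\subsection{Subquadratic Algorithms}

\begin{theorem}\label{thm:sharp}
Fix integers $d\ge2$, $k\ge d+2$ and $\ell\le k^4-k^3$. Every randomized algorithm for Problem~\eqref{eq:problem} with ratio below $\lfloor\rho(k,\ell)\rfloor-d$ makes $\Omega(n^{2-1/d})$ oracle calls, even when $W\le n$.
\end{theorem}

\begin{proof}
Let $\rho=\rho(k,\ell)$, $m=\lfloor\rho\rfloor-d$, and $D=(m-k+d-1)^+$. Then $2\le m\le k^2$ and $D<m$. Take a simple graph $\Gamma$ on $[m]$ with minimum degree at least $D$ and with $\lceil mD/2\rceil$ edges. Let $q$ be a large prime. Part $i$ consists of the pairs $(i,p)$, where $p$ is a polynomial over $\mathbb F_q$ of degree less than $d$. Thus $n=mq^d$.

The elements $(i,p)$ and $(j,p')$ clash if $ij$ is an edge of $\Gamma$ and $p(j)\ne p'(i)$. We use one equality test per edge. If $D>0$, this takes at most $m(m-k+d)\le\rho(\rho-k)=\ell$ knapsacks.

Choose a uniformly random symmetric polynomial $P(x,y)$ of degree less than $d$ in each variable. Put $O=\{(i,P(i,\cdot)):i\in[m]\}$. By symmetry, $O$ respects the knapsacks. If $(i,p)\notin O$, then $p$ agrees with $P(i,\cdot)$ on at most $d-1$ points. Hence
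\begin{equation}\label{eq:clash}
\text{an element outside $O$ clashes with all but at most $k$ elements of $O$.}
\end{equation}
Declare $A$ independent if $A\subseteq O$, or if $|A|\le k$ and each pair in $A$ clashes or lies in $O$.

This family is closed under subsets, and we check that it is a $k$-system. Let $A$ be a base of a nonempty set $Y$, and let $B\subseteq Y$ be independent. If $B\not\subseteq O$, then $|B|\le k\le k|A|$. So let $B\subseteq O$. If $|A|\ge k$, then $|B|\le m\le k|A|$. Otherwise, by maximality, each element of $B\setminus A$ fails to clash with some element of $A\setminus O$. By \eqref{eq:clash}, $|B|\le|A\cap O|+k|A\setminus O|\le k|A|$.

Choose $d$ distinct points of $\mathbb F_q$ that include $i$ and $j$. The values of $P$ on the resulting $d\times d$ grid form a uniformly random symmetric matrix, and two rows of it contain $2d-1$ free entries. So a fixed pair of elements lies in $O$ with probability at most $q^{1-2d}$.

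Fix the random choices of the algorithm. Run it against the oracle that accepts exactly the pairwise clashing sets of size at most $k$. This run does not depend on $O$. The true oracle answers a query $A$ differently only if $A$ contains a pair that does not clash and every such pair lies in $O$. This has probability at most $q^{1-2d}$. The same bound holds for the event that the output of this run is feasible and has two or more elements.

So an algorithm with $N$ calls finds a feasible set of value above $1$ with probability at most $(N+1)q^{1-2d}$. Since $\Opt=m$, the theorem follows.
\end{proof}

\subsection{Higher Exponents}

To hide $O$ from more queries, we surround it with a set $K$ of elements that resemble its members. A \emph{partial transversal} is a set with at most one element in each part.

\begin{lemma}\label{lem:hide}
Let $k\ge2$, $1\le u\le s$, and $m\le k(s+1)$. Let $K\supseteq O$ be a random set with the following properties.
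\begin{itemize}
\item[(a)] For every partial transversal of $s-u+1$ elements outside $K$, at least $m-ks+s$ elements of $O$ clash with some member of it.
\item[(b)] Every fixed partial transversal of size $u+1$ lies in $K$ with probability at most $p$.
\end{itemize}
Then there is a random $k$-system in which $O$ is independent, such that an algorithm with $N$ calls finds a feasible set of more than $s$ elements with probability at most $(N+1)2^{s+1}p$.
\end{lemma}

\begin{proof}
Only partial transversals will be independent. Such a set $A$ is independent if $|A|\le s$, or if $A\subseteq O$, or if $|A|=s+1$ and $A$ contains a clashing pair or $u+1$ elements of $K$. This family is closed under subsets.

Let $A$ be a base of $Y$, and let $B\subseteq Y$ be independent. If $|A|<s$, then $A$ meets every part that $Y$ meets, so $|B|\le|A|$. If $|A|>s$, then $|B|\le m\le k|A|$. Now let $|A|=s$. We may assume $B\subseteq O$, since otherwise $|B|\le s+1\le ks$. If $|A\cap K|\ge u$, then every element of $O$ from a new part can be added to $A$, so $|B|\le s$. Otherwise (a) gives at least $m-ks$ elements of $O$ from new parts that can be added to $A$. None of them is in $Y$, so $|B|\le ks$. Thus we have a $k$-system.

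Run the algorithm against the oracle that accepts the partial transversals of size at most $s$, and those of size $s+1$ that contain a clash. This run does not depend on $O$ or $K$. The true oracle differs on $A$ only if $A$ is a partial transversal with more than $s$ elements, and its first $s+1$ elements include $u+1$ elements of $K$. A feasible output with more than $s$ elements has the same property. By (b), each of these $N+1$ events has probability at most $2^{s+1}p$.
\end{proof}

\begin{theorem}\label{thm:trade}
There is an absolute constant $C$ with the following property. Fix $k,\ell$ and an integer $t\ge1$ with $Ctk\le\ell\le k^2$. Then no randomized algorithm with $\tilde O(n^t)$ oracle calls has ratio below $k+\ell/(Ctk)$, even when $W\le n$.
\end{theorem}

\begin{proof}
Take $C=2^{27}$, and put
\[
u=4t,\qquad s=2u-1,\qquad D=\Bigl\lfloor\frac{\ell}{2^{20}ku}\Bigr\rfloor,\qquad m=(k-1)s+\frac{uD}4.
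\]
Then $D\ge32$, $uD\le2^{-20}k$, and $(k-1)u\le m\le k(s+1)=2ku$. Also $m/s\ge k-1+D/8\ge k+\ell/(Ctk)$.

Form a digraph on $[m]$ from $D$ independent random permutations. Given a set $T$ of $u$ vertices, reveal the heads of its $uD$ outgoing arcs one at a time. Call an arc a \emph{repeat} if its head is in $T$ or has appeared before. Given the past, this has probability at most $u(D+1)/(m-u)\le4D/k$. So the probability that some $T$ has at least $uD/4$ repeats is at most
\[
\binom mu2^{uD}(4D/k)^{uD/4}\le\bigl(2ek\,(64D/k)^{D/4}\bigr)^u\le\bigl(128eD\cdot2^{-14(D/4-1)}\bigr)^u<1.
\]
Fix a digraph in which no $T$ has that many repeats.

Let $q$ be large. The elements of part $i$ are the assignments of values in $\{0,\dots,q-1\}$ to the arcs at vertex $i$. So $q\le n\le mq^{2D}$. Elements of different parts clash if they disagree on a common arc. One equality test for each arc that is not a loop takes at most $2mD\le\ell$ knapsacks.

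Give all arcs independent uniform values, and let $O$ consist of the restrictions of this assignment to the vertices. Let $K$ consist of the elements that agree with it on more than half of their outgoing arcs.

A partial transversal of $u=s-u+1$ elements outside $K$ is wrong on at least $uD/2$ outgoing arcs. At least $uD/4=m-ks+s$ of these arcs are not repeats. Their heads give distinct elements of $O$ that clash with a member of the transversal. This proves (a). Different vertices have disjoint sets of outgoing arcs, so (b) holds with $p=(2^Dq^{-D/2})^{u+1}$. Finally $n^tp=O(q^{-D/2})$, so Lemma~\ref{lem:hide} gives the theorem as $q\to\infty$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
For $\ell\le k^2$ and every integer $t\ge1$, the best ratio for Problem~\eqref{eq:problem} in time $\tilde O(n^t)$ is $k+\Theta(1+\ell/(tk))$, with absolute implied constants.
\end{corollary}

\begin{proof}
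The upper bound is Theorem~\ref{thm:plus}. For $\ell\ge Ctk$ the lower bound is Theorem~\ref{thm:trade}. For smaller $\ell$ it is the bound $k+\frac12$ of \cite{FHK}, quoted in Section~\ref{sec:related}.
\end{proof}

\subsection{The Dependence on the Number of Knapsacks}

We now let $k$ and $\ell$ grow with the input.

\begin{theorem}\label{thm:exp}
There is an absolute constant $C'$ with the following property. If $C'\log_2(2k)\le\ell\le k$, then no randomized algorithm with at most $2^{\ell/100}n^{6/5}$ oracle calls has ratio below $k+\ell/1000$, even when $W\le2k$.
\end{theorem}

\begin{proof}
Put $b=\lfloor\ell/2\rfloor$ and $m=k+\lfloor b/400\rfloor-1$. For large $C'$ we have $k+\ell/1000\le m\le2k$. Choose sets $V_1,\dots,V_m\subseteq[b]$ such that $|V_i|\le0.52b$, $|V_i\cup V_j|\ge0.73b$ for $i\ne j$, and $i\in V_i$ for $i\le b$. By the Chernoff bound, uniformly random sets, with $i$ added to $V_i$ for $i\le b$, have these properties with positive probability. Part $i$ consists of the assignments $x\in\{0,1\}^{V_i}$. So $n\le2^{0.53b}$.

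For each $j\in[b]$, create two knapsacks $(j,0)$ and $(j,1)$ of capacity $m$. An element $x$ of part $j$ has cost $m$ in knapsack $(j,1-x_j)$. An element $x$ of any other part $i$ with $j\in V_i$ has cost $1$ in knapsack $(j,x_j)$. All other costs are zero. Two elements clash if one of them is in a part $j\le b$ and they give bit $j$ different values, the other being from a different part.

Let $O$ consist of the restrictions of a uniformly random string in $\{0,1\}^b$ to the sets $V_i$. It respects the knapsacks. Let $K$ consist of the elements with at most $b/400$ wrong bits.

We apply Lemma~\ref{lem:hide} with $s=u=1$. An element outside $K$ clashes with at least $\lfloor b/400\rfloor=m-k+1$ elements of $O$, which is (a). Two elements of $K$ from different parts predict at least $0.73b$ bits with at most $b/200$ errors. So (b) holds with
\[
p=2^{-0.73b}\sum_{j\le b/200}\binom bj\le2^{-0.68b}.
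\]
The algorithm makes at most $2^{0.66b}$ calls. So for large $C'$, it finds a feasible set of value above $1$ with probability less than $2/3$, while $\Opt=m$.
\end{proof}

\section{Conclusion}

We determined the price of knapsack constraints for fast submodular maximization over a $k$-system. In nearly linear time the best ratio is $\frac12(k+\sqrt{k^2+4\ell})$ up to an additive constant, for $k\ge4$ and $\ell\le k^4-k^3$. In time $\tilde O(n^t)$ it is $k+\Theta(1+\ell/(tk))$, for $\ell\le k^2$. On matchoids, the ratio and the nearly linear time of the greedy algorithm both survive quadratically many knapsacks.

Our lower bounds use general $k$-systems, so they do not show that $k+1$ is optimal for matchoids. It remains open whether the better ratios known for matchoids can be reached in nearly linear time with a submodular objective. The exact additive constant and the threshold for $\ell>k^4-k^3$ are also open.

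\end{document}
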